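\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\var}{\mathsf{Var}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\title{Convergence of optimal mean-variance costs under Markov chain
approximation: a short proof for bounded Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zhang, Jin, Wei and Yin
for mean-variance portfolio selection with dynamic attention. Suppose that the
action set is compact and that the coefficients are bounded, continuous and
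Lipschitz in the state. Then the infimum of the cost over the relaxed controls
of a uniformly locally consistent chain converges to the corresponding infimum
for the diffusion. Ellipticity is not needed. Both inequalities follow from
one explicit construction: add a small noise to the state, and draw the action
from its conditional law given the noisy state. The proof uses no tightness
argument, chattering lemma or dynamic programming. An example shows that the
limit can differ from the equilibrium value.

\medskip\noindent
\emph{Key words:} Mean-variance; Markov chain approximation; Hidden Markov
model; Lindeberg's method; Markovian projection.
\end{abstract}

\section{Introduction}

Mean-variance (MV) portfolio selection goes back to \cite{Ma}, and its
multi-period and continuous-time versions were solved in \cite{LN} and
\cite{ZL}. For markets driven by a hidden Markov chain, a numerical method
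based on Markov chain approximation was developed in \cite{YYZ}. Zhang, Jin,
Wei and Yin \cite{ZJWY} also let the investor pay for a more precise signal,
as in \cite{AH}. Their main result \cite[Theorem~5]{ZJWY} is that the optimal
cost $V^h$ of the approximating chain converges to the optimal cost $V$ of the
diffusion. It assumes bounded Lipschitz coefficients and a uniformly elliptic,
diagonally dominant covariance.

The main difficulty in such results is that the control enters the volatility
and may change at every step of the chain. The method of \cite{KD}, which
\cite{ZJWY} follows, deals with this in two separate arguments. For one
inequality, it proves tightness and identifies the weak limits as relaxed
controlled diffusions. For the other, it approximates a relaxed control by
ordinary controls, and these by functions of finitely many Brownian
increments. The method was extended to path-dependent problems in \cite{Ta}.
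In \cite{Cr} it was used, under a convexity condition, to prove Hausdorff
convergence of the sets of attainable laws.

Two other methods start from dynamic programming. That of \cite{BS} rests on a
comparison theorem for viscosity solutions. Krylov's method
\cite{Kr99,Kr00}, refined in \cite{JPR}, introduces a control problem with
``shaken'' coefficients. One proves Bellman's principle and regularity in time
and space for its value function, and mollifies that function into a smooth
approximate subsolution. The MV cost does not obey Bellman's principle, so
these methods also need a preliminary reduction to a family of expected costs,
as in \cite{LN,ZL}.

In this paper, we work directly with the laws of the state at fixed times.
Take any random sequence whose increments have nearly the right conditional
moments. Theorem~\ref{thm:imitate} writes down a piecewise constant control
under which the diffusion ends with nearly the same law. Its proof is one
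Taylor expansion and one application of Gronwall's inequality. We use it three
times.
\begin{enumerate}
\item For a controlled chain, it gives $\liminf V^h\ge V$.
\item For a sampled relaxed diffusion, it replaces the chattering lemma.
\item For a chain with a constant action, it shows that the chain can follow
any piecewise constant control. Together with the second use, this gives
$\limsup V^h\le V$.
\end{enumerate}
No limit process is extracted and no auxiliary value function is introduced.
We assume a compact action set, bounded continuous coefficients that are
Lipschitz in the state, and uniform local consistency. The covariance may
degenerate, and the cost may be any continuous function of the mean and the
variance. As in the convergence proof of \cite{ZJWY}, $V$ and $V^h$ are infima
over relaxed controls; see Remark~\ref{rem:V}.

The contribution is the proof, whose ingredients have the following sources.
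The closest earlier work is \cite{Kr99}. Our construction is a counterpart,
for laws, of shaking the coefficients, and holding the action fixed on a
coarse partition is also the device of \cite[Section~5]{Kr99}. Conditioning on
the current state to preserve marginal laws is the idea of Gy\"ongy \cite{Gy}.
It is combined with mollification in the proof of the superposition principle
in \cite{Fi}. Replacing increments one at a time by Gaussian ones is
Lindeberg's method \cite{Li}.

Sections 2 and 3 describe the diffusion and the chain. Section 4 states the
two theorems, which are proved in Appendices A and B. An example and some
closing comments occupy Sections 5 and 6.

\section{Model}

Fix a horizon $T>0$. In \cite{ZJWY}, the market has $m$ hidden regimes with
generator $(q^{ij})$. An action $v=(u,\pi)$ consists of the amounts $u$ held
in $d$ stocks and the attention $\pi$, which costs $K(\pi)$ per unit of
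wealth. The estimated wealth $X$ and the Wonham filter
$\varphi=(\varphi^1,\dots,\varphi^{m-1})$ satisfy
\begin{align*}
dX&=\sum_{i=1}^m\varphi^i\Big\{\big[(r_i(s)-K(\pi))X+\theta_i(s)^\top u\big]ds
 +u^\top\sigma_i(s)\,dW_1\Big\},\\
d\varphi^i&=\sum_{j=1}^m q^{ji}\varphi^j\,ds
 +\sqrt\pi\,\varphi^i\Big(\zeta_i-\sum_{j=1}^m\zeta_j\varphi^j\Big)dW_2,
\end{align*}
where $\varphi^m=1-\sum_{i<m}\varphi^i$ and $W=(W_1,W_2)$ is a Brownian motion
in $\R^{d+1}$. In regime $i$, the interest rate is $r_i$, the excess return is
$\theta_i$, the volatility is $\sigma_i$ and the drift of the signal is
$\zeta_i$. For $Y=(X,\varphi)\in\R^m$ the system takes the form
\begin{equation}\label{eq:sde}
dY=f(s,Y,v)\,ds+\Sigma(s,Y,v)\,dW,\qquad v\in\A .
\end{equation}
Put $a=\Sigma\Sigma^\top$. We use only the form \eqref{eq:sde} and the
following assumption.

\begin{description}
\item[(H)] $\A$ is a compact subset of a Euclidean space. The functions $f$
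and $\Sigma$ are bounded and continuous on $[0,T]\times\R^m\times\A$, and
Lipschitz in the state uniformly in the other variables.
\end{description}

This is Assumption (A3) of \cite{ZJWY}, together with the compactness used in
Appendix~A there. Like (A3), it applies to the portfolio equations after their
coefficients have been cut off outside a bounded set of states. The letter $C$
denotes constants that depend only on $T$, the dimensions, and the bounds and
Lipschitz constants in (H).

The coefficients are bounded, and uniformly continuous on compact sets. Hence
there is a nondecreasing function $\omega$, with $\omega(0+)=0$ and
$\omega(\tau)\ge\sqrt\tau$, such that
\begin{equation}\label{eq:mod}
|\psi(r,z,v)-\psi(r',z',v)|\le C|z-z'|+(1+|z|)\,\omega(|r-r'|),
\qquad \psi=f,\Sigma,a .
\end{equation}
This is our only use of the compactness of $\A$. If the coefficients do not
depend on time, $\A$ may be any Borel set.

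\begin{defn}
A \emph{relaxed control} consists of a filtered probability space, a
progressively measurable process $\lambda$ of probability measures on $\A$,
and a continuous adapted process $Y$ with $Y(t)=y$, such that
\[
M(s):=Y(s)-y-\int_t^s\!\!\int_\A f(r,Y(r),v)\,\lambda_r(dv)\,dr
\]
is a martingale with quadratic covariation
$\int_t^s\int_\A a(r,Y(r),v)\,\lambda_r(dv)\,dr$.

A \emph{step control} is an adapted $\A$-valued process $v$ that is constant
on each interval $[t_n,t_{n+1})$ of a deterministic partition, on a filtered
space carrying a Brownian motion $W$. Its state is the unique solution of
\eqref{eq:sde}. It is a relaxed control with $\lambda_r=\delta_{v(r)}$.
\end{defn}

For every relaxed control, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:bdg}
\E|Y(r')-Y(r)|^4\le C|r'-r|^2 .
\end{equation}

Fix any class of relaxed controls that contains the step controls. The class
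defined by Assumptions (A1) and (A2) of \cite{ZJWY}, in which $\lambda_r$ is
the product of a law for $u$ and a law for $\pi$, is one such class. Let
$\cL(t,y)$ be the set of laws of $Y(T)$ attained in the class. For a
continuous function $\Phi:\R^2\to\R$, define
\begin{equation}\label{eq:V}
J(\mu)=\Phi\Big(\int x\,d\mu,\int x^2\,d\mu\Big),\qquad
V(t,y)=\inf_{\mu\in\cL(t,y)}J(\mu),
\end{equation}
where $x$ is the first coordinate. The MV cost
$\var X(T)-\frac\gamma2\E X(T)$ of \cite[(4)]{ZJWY} corresponds to
$\Phi(x_1,x_2)=x_2-x_1^2-\frac\gamma2x_1$. The cost in \cite[(5)]{ZJWY}
corresponds to $\Phi(x_1,x_2)=x_1-\frac\gamma2(x_2+x_1^2)$. The two differ as
printed, and both are covered.

\begin{remark}\label{rem:V}
The letter $V$ has two meanings in \cite{ZJWY}. In Section~2 there, it is an
equilibrium value for Markov feedback laws. In the convergence theorem, $V^h$
is defined as an infimum over relaxed controls. The proof uses that $J\ge V$
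for every relaxed control and that some controls have cost arbitrarily close
to $V$. Thus the limit in that theorem is \eqref{eq:V}, and this is the
statement we prove. Section~5 shows that the equilibrium value cannot in
general be put in its place. The infimum over Markov feedback laws is not
compared with \eqref{eq:V}, either there or here.
\end{remark}

\section{Discrete-time approximation scheme}

Let $h=(h_1,h_2)$ be the space and time steps, with $T/h_2$ an integer. The
chain lives on $h_1\mathbb Z^m$. At step $n$, in state $z$ and under action
$v$, it makes a jump $\Delta$ with a prescribed law that is Borel in $v$. We
assume uniform local consistency.

\begin{description}
\item[(LC)] There are numbers $\kappa_h$, with $\kappa_h\to0$ as $h\to0$, such
that for all $n,z,v$,
\[
|\E\Delta-h_2f(nh_2,z,v)|+|\E\Delta\Delta^\top-h_2a(nh_2,z,v)|\le\kappa_hh_2,
\qquad |\Delta|\le\kappa_h .
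\]
\end{description}

The chain of \cite{ZJWY} satisfies (LC). With $e_i$ the unit vectors and
$i<k$ in the second line, its transition probabilities
are\footnote{This is \cite[(7)]{ZJWY} written in terms of $f$ and $a$. In
$p^i_{3\pm}$ there, the first sum must be read as its $i$th term, so that the
probabilities add up to one when $m\ge3$.}
\begin{equation}\label{eq:chain}
\begin{gathered}
\pr(\Delta=\pm h_1e_i)=\frac{h_2}{2h_1^2}
 \Big(a_{ii}-\sum_{j\ne i}|a_{ij}|+2h_1f_i^\pm\Big),\\
\pr\big(\Delta=\pm h_1(e_i+e_k)\big)=\frac{h_2}{2h_1^2}\,a_{ik}^+,\qquad
\pr\big(\Delta=\pm h_1(e_i-e_k)\big)=\frac{h_2}{2h_1^2}\,a_{ik}^-,
\end{gathered}
\end{equation}
with the remaining mass at $0$. These are probabilities when $a$ is diagonally
dominant, as required by Assumption (A4) of \cite{ZJWY}, and $h_2/h_1^2$ is
small enough. Summing over the jumps gives
\[
\E\Delta=h_2f,\qquad
\E\Delta\Delta^\top=h_2a+h_1h_2\operatorname{diag}(|f_1|,\dots,|f_m|).
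\]
So (LC) holds with $\kappa_h=Ch_1$.

Random actions $v_n$ are \emph{admissible} for the chain $(\xi_n)$ if, given
$(\xi_k,v_k)_{k\le n}$, the next jump has the law prescribed for
$(n,\xi_n,v_n)$. A relaxed control of the chain averages that law against a
random measure on $\A$. This produces no further laws for $(\xi_n)$, because
one can draw $v_n$ from the conditional mean of the random measure given
$(\xi_k)_{k\le n}$.

To run the chain \emph{over $[s,s']$} means to run it from step
$\lfloor s/h_2\rfloor$ to step $\lfloor s'/h_2\rfloor$. Let $\cL^h(t,z)$ be
the set of its terminal laws when it is run over $[t,T]$ from $z$ with
admissible actions. The value function of \cite[(12)]{ZJWY} is
\[
V^h(t,z)=\inf_{\nu\in\cL^h(t,z)}J(\nu).
\]
We take $h$ so small that $\kappa_h\le1$. Then (LC) gives
\begin{equation}\label{eq:jump}
|\E\Delta|\le Ch_2,\qquad \E|\Delta|^j\le C\kappa_h^{j-2}h_2\quad(j=2,3,4).
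\end{equation}
Expanding the fourth power, we get $\E|z+\Delta|^4\le|z|^4+Ch_2(1+|z|^4)$.
Iterating this for the chain, and using \eqref{eq:bdg} for the diffusion, we
obtain
\begin{equation}\label{eq:four}
\int|z|^4\,\mu(dz)\le C(1+|y|^4)\qquad
\text{for }\mu\in\cL^h(t,y)\text{ and for }\mu\in\cL(t,y).
\end{equation}

\section{Approximation of optimal controls}

\subsection{The defect of a random sequence}

Let $s=t_0<\dots<t_N=s'$ be points of $[0,T]$, with $\tau_n=t_{n+1}-t_n$ and
$\tau=\max_n\tau_n$. Let $\xi_0\in\R^m$ be deterministic, let
$\xi_1,\dots,\xi_N$ be random vectors with finite third moments, and let
$v_0,\dots,v_{N-1}$ be random elements of $\A$. No adaptedness or Markov
property is required. Write $\Delta_n=\xi_{n+1}-\xi_n$, and let
$f_n,\Sigma_n,a_n$ be the coefficients evaluated at $(t_n,\xi_n,v_n)$. The
\emph{defect} of the sequence is $\cE=\sum_{n<N}\cE_n$, where
\[
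\cE_n=\E\big|\E[\Delta_n-\tau_nf_n\mid\xi_n]\big|
 +\E\big|\E[\Delta_n\Delta_n^\top-\tau_na_n\mid\xi_n]\big|
 +\E|\Delta_n|^3+\tau_n^{3/2}.
\]
Both the chain and the sampled diffusion have a small defect.

\begin{lem}\label{lem:defect}
Assume (H).
\begin{enumerate}
\item[(i)] Run a chain satisfying (LC) over $[s,s']$, where $s'-s\ge2h_2$,
from a fixed state and with admissible actions. Take its grid times as the
partition, with the first and last moved to $s$ and $s'$. Then $\tau\le2h_2$
and $\cE\le C(\kappa_h+\sqrt{h_2})$.
\item[(ii)] Take a relaxed control with $Y(s)=y$ and any partition, and put
$\xi_n=Y(t_n)$. On an extension of the probability space there are $v_n$ for
which $\cE\le C(1+|y|)\,\omega(\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:jump}, the first and last steps have $\cE_n\le Ch_2$. By (LC)
and \eqref{eq:jump}, every other step has $\cE_n\le Ch_2(\kappa_h+\sqrt{h_2})$.

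(ii) Conditionally on $(Y,\lambda)$, draw $v_n$ from
$\tau_n^{-1}\int_{t_n}^{t_{n+1}}\lambda_r\,dr$. For $\psi=f,a$ we then have
\[
\E[\tau_n\psi_n\mid\xi_n]
=\E\Big[\int_{t_n}^{t_{n+1}}\!\!\int_\A\psi(t_n,\xi_n,v)\,\lambda_r(dv)\,dr
 \Bigm|\xi_n\Big].
\]
Replace $\psi(t_n,\xi_n,v)$ by $\psi(r,Y(r),v)$ on the right. By
\eqref{eq:mod} and \eqref{eq:bdg}, the change is at most
$C\tau_n(1+|y|)\omega(\tau)$ in $L^1$. The right side becomes
$\E[\Delta_n\mid\xi_n]$ for $\psi=f$ and $\E[M_nM_n^\top\mid\xi_n]$ for
$\psi=a$, where $M_n=M(t_{n+1})-M(t_n)$. Since $|\Delta_n-M_n|\le C\tau_n$,
\eqref{eq:bdg} bounds both $\E|\Delta_n\Delta_n^\top-M_nM_n^\top|$ and
$\E|\Delta_n|^3$ by $C\tau_n^{3/2}$. Now sum over $n$ and use
$\sqrt\tau\le\omega(\tau)$.
\end{proof}

\subsection{Approximation of terminal laws and values}

For laws $\mu,\nu$ on $\R^m$, let $\rho(\mu,\nu)$ be the infimum of
$\E(|S-S'|\wedge1)$ over all pairs $S\sim\mu$, $S'\sim\nu$. A random vector
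inside $\rho$ stands for its law. The infimum is attained, and the
Kantorovich--Rubinstein formula states that
\[
\rho(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):
 |g(z)-g(z')|\le|z-z'|\wedge1\text{ for all }z,z'\Big\};
\]
see \cite[Theorems 4.1 and 5.10]{Vi}. In particular, $\rho$ is a metric and is
jointly convex under mixtures. It is bounded by the total variation norm
$\|\mu-\nu\|=\sup_{|g|\le1}\int g\,d(\mu-\nu)$.

The first theorem says that a step control can imitate any sequence with a
small defect.

\begin{thm}\label{thm:imitate}
Assume (H). Let $(t_n,\xi_n,v_n)$ be a sequence as in Section 4.1, with all
$v_n$ in a Borel set $B\subset\A$, and let $y\in\R^m$. There is a $B$-valued
step control on the same partition whose state, started from $Y(s)=y$,
satisfies
\[
\rho\big(\xi_N,Y(s')\big)\le
C\big(|\xi_0-y|+\cE^{1/4}+(1+|y|)\,\omega(\tau)\big).
\]
\end{thm}

The second is the convergence theorem. For the chain \eqref{eq:chain} it
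contains \cite[Theorem~5]{ZJWY}, read as in Remark~\ref{rem:V}.

\begin{thm}\label{thm:main}
Assume (H) and (LC). Let $(t,y)\in[0,T]\times\R^m$, and let
$y^h\in h_1\mathbb Z^m$ tend to $y$ as $h\to0$. Then
$\cL^h(t,y^h)\to\cL(t,y)$ in the Hausdorff distance induced by $\rho$, and,
for every continuous $\Phi$,
\[
V^h(t,y^h)\longrightarrow V(t,y).
\]
\end{thm}

The proofs are given in Appendices A and B.

\begin{remark}
The controls constructed in the proofs use auxiliary random numbers that are
independent of the driving noise. For both MV costs, $\Phi$ is concave. By
Jensen's inequality, these numbers can therefore be frozen at some value
without increasing the cost. So, for these costs, the convergence also holds
when the actions of the chain are functions of its past states and the
controls of the diffusion are adapted to $W$.
\end{remark}

\section{An example}

We show that the limit in Theorem~\ref{thm:main} can lie strictly below an
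equilibrium value. Consider
\[
dX=v\,ds+dW,\qquad v\in[0,1],\qquad T=2,\qquad J=\var X(2)-\tfrac12\E X(2).
\]
This is not one of the portfolio systems of Section~2, but its coefficients
satisfy (A3) and (A4) of \cite{ZJWY}. Start at time $t$, and put
$R=\int_t^2(1-v)\,ds\ge0$. The cost of $v$ minus the cost of the constant
control $1$ is
\begin{equation}\label{eq:ex}
\var R-2\,\E\big[(W(2)-W(t))R\big]+\tfrac12\E R .
\end{equation}
Suppose that $v=1$ outside $[t,t+\varepsilon]$. Then $R\le\varepsilon$ and $R$
is known at time $t+\varepsilon$, so \eqref{eq:ex} is at least
$-2\varepsilon^{3/2}$. No such deviation lowers the cost to first order in
$\varepsilon$, which means that $v\equiv1$ is an equilibrium.

Now take $t=0$, and switch to $v=0$ on $[1,2]$ when $W(1)>1$. If $p>0$ is the
probability of this event, then \eqref{eq:ex} is at most $p-2p+p/2<0$. Hence
$\lim V^h=V$ is smaller than the cost of this equilibrium.

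\section{Concluding remarks}

Under (H) and (LC), we have derived the convergence of the optimal MV costs
from a single estimate on terminal laws. The tightness result
\cite[Theorem~4]{ZJWY} is not needed. Neither is the ellipticity in (A4),
which is useful because the volatility of the Wonham filter vanishes at the
vertices of the simplex. Diagonal dominance serves only to make
\eqref{eq:chain} nonnegative, and it is automatic for two regimes. Convergence
of discrete equilibria is a different question, which we have not treated. For
a smooth uniformly elliptic class with strongly concave Hamiltonians, it is
studied in \cite{De}.

\appendix

\section{Proof of Theorem \ref{thm:imitate}}

Since $\rho\le1$, we may assume that $\varepsilon:=\cE^{1/4}\le1$. Fix a
smooth probability density supported in the unit ball of $\R^m$. Let $D$ be
independent of the given sequence, with $D/\varepsilon$ having this density.
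Let $\mu_n$ be the law of $\xi_n+D$, and let
\[
Q_n(z,\cdot)=\text{the conditional law of }(D,v_n)\text{ given }\xi_n+D=z .
\]
We choose $Q_n$ as a Borel kernel from $\R^m$ into
$\{w:|w|\le\varepsilon\}\times B$.

\medskip\noindent\emph{The control.}
On a new probability space, take a Brownian motion $W$, a vector
$Z(s)\sim\mu_0$ and $N$ uniform random variables, all independent. At time
$t_n$, use a fresh uniform variable to draw $(\hat D_n,\hat v_n)$ from
$Q_n(Z(t_n),\cdot)$. Put $\hat\xi_n=Z(t_n)-\hat D_n$ and, for
$t_n\le r\le t_{n+1}$,
\[
Z(r)=Z(t_n)+f(t_n,\hat\xi_n,\hat v_n)(r-t_n)
 +\Sigma(t_n,\hat\xi_n,\hat v_n)\big(W(r)-W(t_n)\big).
\]
The actions $\hat v_n$ form a $B$-valued step control. Let $Y$ be the solution
of \eqref{eq:sde} under this control, with $Y(s)=y$. We compare $Z(s')$ first
with $\xi_N+D$ and then with $Y(s')$.

\medskip\noindent\emph{Comparison in total variation.}
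The sequence $Z(t_n)$ is a Markov chain. Denote its transition kernels by
$P_n$. If $Z(t_n)$ had law $\mu_n$, then $(Z(t_n),\hat\xi_n,\hat v_n)$ would
have the law of $(\xi_n+D,\xi_n,v_n)$, by the definition of $Q_n$. Therefore
$\mu_nP_n$ is the law of $\xi_n+\Gamma_n+D$, where
\[
\Gamma_n=\tau_nf_n+\sqrt{\tau_n}\,\Sigma_nG
\]
and $G$ is a standard normal vector independent of everything else. Note that
\[
\E[\Gamma_n\mid\xi_n,v_n]=\tau_nf_n,\qquad
\E[\Gamma_n\Gamma_n^\top\mid\xi_n,v_n]=\tau_na_n+\tau_n^2f_nf_n^\top,\qquad
\E|\Gamma_n|^3\le C\tau_n^{3/2}.
\]
Let $g$ be Borel with $|g|\le1$, and put $\bar g(z)=\E g(z+D)$.
Differentiating the density of $D$ shows that the derivatives of $\bar g$ of
order at most three are bounded by $C\varepsilon^{-3}$. Taylor's formula at
$\xi_n$ gives
\begin{align*}
\int g\,d(\mu_{n+1}-\mu_nP_n)
&=\E\big[\bar g(\xi_n+\Delta_n)-\bar g(\xi_n+\Gamma_n)\big]\\
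&\le\E\big[\nabla\bar g(\xi_n)^\top(\Delta_n-\Gamma_n)\big]
 +\tfrac12\E\operatorname{tr}\big[\nabla^2\bar g(\xi_n)
 (\Delta_n\Delta_n^\top-\Gamma_n\Gamma_n^\top)\big]\\
&\qquad+C\varepsilon^{-3}\,\E\big(|\Delta_n|^3+|\Gamma_n|^3\big).
\end{align*}
Conditioning on $\xi_n$ in the first two terms, we get
$\|\mu_{n+1}-\mu_nP_n\|\le C\varepsilon^{-3}\cE_n$. A Markov kernel does not
increase the total variation norm, so
\begin{equation}\label{eq:tv}
\rho\big(\xi_N+D,Z(s')\big)\le\|\mu_N-\mu_0P_0\cdots P_{N-1}\|
\le\sum_{n<N}\|\mu_{n+1}-\mu_nP_n\|\le C\varepsilon^{-3}\cE=C\varepsilon .
\end{equation}

\medskip\noindent\emph{Comparison in mean square.}
The processes $Y$ and $Z$ have the same control and the same Brownian motion,
and $|\hat\xi_n-Z(t_n)|\le\varepsilon$. By \eqref{eq:mod}, their coefficients
at a time $r\in[t_n,t_{n+1})$ differ by at most
\[
C\big(|Y(r)-Z(r)|+|Z(r)-Z(t_n)|+\varepsilon\big)+(1+|Y(r)|)\,\omega(\tau).
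\]
Here $\E|Z(r)-Z(t_n)|^2\le C\tau\le C\omega(\tau)^2$ and
$\E|Y(r)|^2\le C(1+|y|^2)$. Initially, $|Y(s)-Z(s)|\le|\xi_0-y|+\varepsilon$.
With $b=|\xi_0-y|+\varepsilon+(1+|y|)\omega(\tau)$, It\^o's isometry gives
\[
\E|Y(r)-Z(r)|^2\le Cb^2+C\int_s^r\E|Y(r')-Z(r')|^2\,dr' .
\]
By Gronwall's inequality, $\rho(Z(s'),Y(s'))\le Cb$. Adding \eqref{eq:tv} and
$\rho(\xi_N,\xi_N+D)\le\varepsilon$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

The case $t=T$ is immediate, so let $t<T$. Write $\cL=\cL(t,y)$ and
$\cL^h=\cL^h(t,y^h)$, and put
\[
\eta_h=(\kappa_h+\sqrt{h_2})^{1/4}+\omega(2h_2),
\]
which tends to $0$ with $h$.

\medskip\noindent\emph{From the chain to the diffusion.}
By Lemma~\ref{lem:defect}(i) and Theorem~\ref{thm:imitate} with $B=\A$,
\begin{equation}\label{eq:half}
\sup_{\nu\in\cL^h}\rho(\nu,\cL)\le C\big(|y^h-y|+(1+|y|)\eta_h\big)
\longrightarrow0 .
\end{equation}

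\medskip\noindent\emph{From relaxed controls to step controls.}
Let $\mu\in\cL$, and divide $[t,T]$ into $\ell$ equal intervals with endpoints
$s_0<\dots<s_\ell$. By Lemma~\ref{lem:defect}(ii) and
Theorem~\ref{thm:imitate}, there is a step control $v_0,\dots,v_{\ell-1}$ on
this partition whose state $Y$, started from $y$, satisfies
\[
\rho(\mu,Y(T))\le\beta_\ell .
\]
Here $\beta_\ell$ does not depend on $\mu$, and $\beta_\ell\to0$ as
$\ell\to\infty$.

\medskip\noindent\emph{From step controls to the chain.}
Let $2h_2\le(T-t)/\ell$. Denote by $R_k^h(z,v)$ and $R_k(z,v)$ the terminal
laws of the chain and of the diffusion, run over $[s_k,s_{k+1}]$ from $z$ with
the constant action $v$. Both are Borel kernels in $(z,v)$. Apply
Lemma~\ref{lem:defect}(i) and Theorem~\ref{thm:imitate} with $B=\{v\}$. The
only $B$-valued control is the constant one, and $\rho\le1$, so
\begin{equation}\label{eq:block}
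\rho\big(R_k^h(z,v),R_k(z',v)\big)\le C(|z-z'|\wedge1)+C(1+|z'|)\eta_h .
\end{equation}

We define the actions of the chain one interval at a time. Suppose that this
has been done up to $s_k$. Let $\nu_k$ be the law of the chain there, and put
$\rho_k=\rho(\nu_k,Y(s_k))$. Take an optimal coupling $(\xi',Y')$ of these two
laws. Adjoin $v'$, using the conditional law of $v_k$ given $Y(s_k)$, so that
$(Y',v')$ has the law of $(Y(s_k),v_k)$. When the chain is in state $z$, let
it draw an action from the conditional law of $v'$ given $\xi'=z$, and hold
this action over $[s_k,s_{k+1}]$. These actions are admissible. By the Markov
property under a constant action,
\[
\nu_{k+1}=\E R_k^h(\xi',v'),\qquad
\operatorname{Law}(Y(s_{k+1}))=\E R_k(Y',v').
\]
The convexity of $\rho$, \eqref{eq:block} and \eqref{eq:bdg} give
\[
\rho_{k+1}\le C\rho_k+C(1+|y|)\eta_h,\qquad \rho_0\le|y^h-y| .
\]
For fixed $\ell$, it follows that $\rho_\ell\to0$ as $h\to0$, uniformly in
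$\mu$. Since $\nu_\ell\in\cL^h$,
\[
\limsup_{h\to0}\,\sup_{\mu\in\cL}\rho(\mu,\cL^h)\le\beta_\ell .
\]
Let $\ell\to\infty$. Together with \eqref{eq:half}, this proves the Hausdorff
convergence.

\medskip\noindent\emph{The costs.}
By \eqref{eq:four}, the laws in $\cL$, and those in $\cL^h$ for small $h$,
have a common bound on their fourth moments. Let $(S,S')$ be an optimal
coupling of two laws $\mu,\nu$ obeying this bound. The inequality
$w^2\le(w\wedge1)^{1/2}(1+w^2)$ for $w\ge0$ and the Cauchy--Schwarz inequality
give
\[
\E|S-S'|^2\le C_y\,\rho(\mu,\nu)^{1/2},
\]
where $C_y$ may also depend on $y$. Hence the two arguments of $\Phi$ in
\eqref{eq:V} change by at most $C_y\,\rho(\mu,\nu)^{1/4}$ between $\mu$ and
$\nu$. They stay in a compact set, on which $\Phi$ is uniformly continuous. So
$J$ is bounded and uniformly continuous for $\rho$ on these laws, and the
Hausdorff convergence yields
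\[
V^h(t,y^h)=\inf_{\cL^h}J\longrightarrow\inf_{\cL}J=V(t,y).
\]
This completes the proof. \qed

\end{document}
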